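# A Model-Free Meta-Analytic Identification Theory for Surrogate Resilience

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment that improves a surrogate marker may still worsen the primary outcome. Hsiao and Parast (2026) estimate the probability of this event in a new study, the resilience probability, by modeling each study's conditional mean function as a Gaussian process. Studies with $n$ patients per arm, however numerous, reveal only the $n$-point marginals of that process. In this paper, we determine how much of the resilience probability the data fix and how much rests on the model. Without Gaussianity or a smoothness class, we show that the distribution of the new treatment effect is identified up to a Karhunen–Loève truncation error divided by $n$. Conversely, we construct non-Gaussian processes that generate exactly the same data as a given Gaussian process but have a different resilience probability. For Matérn kernels of smoothness $\alpha$ and $d$ surrogates, the identified set has width of exact order $n^{-1-\alpha/d}$. For the radial basis function kernel and a normal or bounded surrogate, the width is governed by the $(n+1)$th eigenvalue of the pointwise square root of the kernel, which gives its exact geometric or factorial rate of decay.

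**Keywords:** Gaussian process, meta-analysis, partial identification, quadrature, surrogate paradox, treatment effect

## 1 Introduction

Trials often judge a treatment by a surrogate marker because the primary outcome is slow or expensive to observe. The danger is the surrogate paradox, in which the marker improves while the outcome worsens (Chen et al., 2007; VanderWeele, 2013). When a new study records only the marker, this danger must be assessed from completed studies that recorded both.

Elliott et al. (2015) made this assessment with normal trial-level random effects. Hsiao and Parast (2026) allowed the whole regression of outcome on surrogate to vary between studies as a Gaussian process (GP) with a radial basis function (RBF) kernel. They proved that their estimator of the resilience probability is asymptotically normal when the completed studies grow in number and stay bounded in size. The first limitation they list is the GP assumption. Liu et al. (2026) take a different route and seek protection from the paradox through distributionally robust transformations of the surrogate.

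With bounded study sizes, the GP assumption cannot be fully checked. The treatment effect is an integral of a random function, and no study sees that function at more than $n$ points. This leads to the question we address. *If we had unlimited completed studies with $n$ patients per arm, and no model for how their regression functions vary, how well would we know the resilience probability?*

We give three answers. First, the covariance of the random functions bounds the remaining ambiguity for every process, Gaussian or not (Theorem 1). Second, some ambiguity remains even when the GP model fits the data exactly, unless the new study has at most $n$ surrogate values per arm (Theorem 2). Third, we find the size of this ambiguity for RBF and Matérn kernels (Theorems 3 and 4).

The closest earlier work lies outside the surrogate literature. Föllmer et al. (2000) constructed non-Brownian processes with the $n$-point marginals of Brownian motion. Cuesta-Albertos et al. (2007) related failures of the Cramér–Wold device to algebraic hypersurfaces, and our determinant construction is a quantitative use of that principle. These results establish non-uniqueness, whereas we need its size. Average-case quadrature theory (Ritter, 2000) gives a Wasserstein upper bound of order $n^{-1/2-\alpha/d}$ for Matérn kernels, which we show is too large by a factor of $\sqrt n$. The exponent $1+\alpha/d$ also appears in the quantum complexity of integration (Novak, 2001).

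We borrow several further ideas. Binomial mixing distributions are identified to order $1/n$ (Tian et al., 2017; Vinayak et al., 2019). Lemma 1 extends this to arbitrary mixtures with finite variance. It is a counterpart of the quantum mean estimation theorem of Kothari and O'Donnell (2023), whose Cayley transform it uses, and its complex-analytic proof is in the spirit of Polyanskiy and Wu (2019). Benjamini et al. (2012) applied the classical moment problem to limited independence. Hinrichs et al. (2021) used squared kernels for quadrature lower bounds, and Karvonen et al. (2021) used rescaled Gauss–Hermite rules for the RBF kernel.

## 2 Methods

### 2.1 Notation and Meta-Analytic Setting

Let $g=0$ denote control and $g=1$ treatment, and let larger outcomes be better. Each of $K$ completed studies has $n\ge4$ patients per arm. Patient $i$ in arm $g$ of study $k$ has surrogate $S_{igk}\in\mathbb R^d$ and outcome
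$$Y_{igk}=F_{kg}(S_{igk})+\epsilon_{igk}.$$
The pair of conditional mean functions $(F_{k0},F_{k1})$ is a copy of a random pair $F=(F_0,F_1)$. We write $m_g$ and $\Sigma_g$ for the mean function and covariance kernel of $F_g$, and $\mathcal S_g$ for the support of $S_{igk}$.

In Study $K+1$ the surrogate has distribution $\nu_g$ in arm $g$, which we treat as known. The treatment effect and the resilience probability are
$$\Delta=\Delta_1-\Delta_0,\qquad \Delta_g=\int F_g\,d\nu_g,\qquad p=P(\Delta<0).$$
Let $\tau^2=\operatorname{Var}(\Delta)$. The Wasserstein distance $W_1$ between two real random variables is the $L^1$ distance between their distribution functions.

### 2.2 The Identified Set

We call a pair $F'$ *compatible* with $F$ if the vector
$$\big(F_0'(s_1),\dots,F_0'(s_n),F_1'(t_1),\dots,F_1'(t_n)\big)$$
has the same law as the corresponding vector for $F$, for all $s_i\in\mathcal S_0$ and $t_i\in\mathcal S_1$. Primes denote quantities computed from $F'$. Our object of study is the width of the identified set,
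$$w_n=\sup p'-\inf p',$$
where $F'$ ranges over all compatible pairs that satisfy Assumption 2 below.

Two quantities enter the upper bounds. Let $\lambda_{g1}\ge\lambda_{g2}\ge\cdots$ be the eigenvalues of $\Sigma_g$ on $L^2(\nu_g)$, and set
$$\delta_n=\frac1n\Big(\sum_{g=0}^1\ \sum_{j>c_0n}\lambda_{gj}\Big)^{1/2},$$
where $c_0>0$ is a universal constant fixed in Appendix A. Let $r_m$ be the infimum of the root mean squared error over affine predictors of $\Delta$ that use the values of $F$ at $m$ fixed points per arm. Both quantities depend only on covariances.

## 3 Properties and Inference

### 3.1 Identification Properties

**Assumption 1 (Independent Studies).** The pairs $(F_{k0},F_{k1})$, $k\le K+1$, are i.i.d. The surrogates in the completed studies are independent, with one common law per arm. The errors are independent $N(0,v_g^2)$ variables with $v_g^2$ unknown. Functions, surrogates and errors are mutually independent.

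**Assumption 2 (Second Moments and Overlap).** Each $F_g$ is jointly measurable and mean-square continuous on $\mathcal S_g$. In addition, $\nu_g(\mathcal S_g)=1$ and $\int EF_g^2\,d\nu_g<\infty$.

These two assumptions are in force throughout. They allow the two arms of a study to be dependent.

**Proposition 1 (What the Data Determine).** *Two models with the same surrogate distributions give the same law to the completed studies if and only if they have the same error variances and compatible $F$.*

**Theorem 1 (Model-Free Bound).** *There is a universal constant $C$ such that the following hold.*

*(a) For every $F$ and every compatible $F'$, $\ W_1(\Delta,\Delta')\le C\delta_n$.*

*(b) If $\Delta$ has a density bounded by $b$, then $w_n\le C(b\delta_n)^{2/3}$.*

*(c) If $F$ is Gaussian and $\tau>0$, then $w_n\le C\delta_n/\tau$.*

The remaining theorems concern the most favorable case for the GP approach, in which a GP generates the data. The next assumption is imposed on $F$ only, and never on the alternatives $F'$.

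**Assumption 3 (Gaussian Reference).** $F_0$ and $F_1$ are independent Gaussian processes whose covariance kernels are stationary on $\mathbb R^d$.

**Theorem 2 (Point Identification).** *Under Assumption 3, suppose each kernel has a spectral density that is bounded away from zero near the origin. Then $w_n=0$ if and only if each $\nu_g$ is supported on at most $n$ points.*

Theorem 2 covers all Matérn kernels and the RBF kernel
$$\Sigma_g(s,t)=\sigma_g^2\exp\{-|s-t|^2/(2\theta_g^2)\}.\tag{1}$$
For the latter, let $\gamma_{g,n+1}$ be the $(n+1)$th largest eigenvalue on $L^2(\nu_g)$ of the pointwise square root $\sqrt{\Sigma_g(s,t)}$, and let $\gamma_{n+1}=\max_g\gamma_{g,n+1}$. In the next two theorems, the positive constants $c,C$ may depend on the reference model but not on $n$.

**Theorem 3 (RBF Kernel).** *Under Assumption 3 and (1), suppose $d=1$ and each $\nu_g$ is normal or has bounded support. For all large $n$,*
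$$c\,n^{-3/2}\gamma_{n+1}\le w_n\le C\,n\,\gamma_{n+1}^{1-1/n}.$$
*Two cases are explicit.*

*(a) Suppose both $\nu_g$ are nondegenerate normal, and let $\kappa=\max_g\operatorname{sd}(\nu_g)/\theta_g$. Then*
$$c\,n^{-3/2}B^n\le w_n\le C\,nB^n,\qquad B=\frac{\kappa^2}{1+\kappa^2+\sqrt{1+2\kappa^2}}.$$

*(b) Suppose each $\nu_g$ is supported on an interval of length $\ell_g$, on which it has a density bounded away from zero. Let $\kappa=\max_g\ell_g/\theta_g$. Then*
$$c\,n^{-3/2}\,\frac{(\kappa^2/32)^n}{n!}\le w_n\le C\,n^2\,\frac{(\kappa^2/32)^n}{n!}.$$

**Theorem 4 (Matérn Kernels).** *Under Assumption 3, suppose both spectral densities lie between constant multiples of $(1+|u|^2)^{-\alpha-d/2}$, where $\alpha>0$. Suppose each $\nu_g$ has bounded support and a density bounded away from zero on some cube. For all large $n$,*
$$c\,n^{-1-\alpha/d}\le w_n\le C\,n^{-1-\alpha/d}.$$
*In this setting the bounds in Theorem 1(a) and (c) are attained up to constants.*

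The alternatives that give the lower bounds have likelihood ratios between $1/4$ and $9/4$ with respect to the GP. They therefore share its almost sure path properties. Their arms can be kept independent in Theorems 2 and 4, and also in Theorem 3 if the maximum over arms in the lower bound is replaced by the minimum.

The proofs are in Appendices A and B. For Theorem 1, we spend some of the $n$ points on reconstructing $F$, and show that the remaining points determine the law of the effect to within $1/n$ times the reconstruction error. For the lower bounds, we reweight the GP by a rapidly oscillating function of $\Delta$, modified so that no $n$ values of the process can detect it.

### 3.2 Uncertainty Quantification

Compatible models generate the same data. Hence a confidence interval with coverage at least $0.95$ under all of them has length at least $w_n$ with probability at least $0.90$, whatever the value of $K$. In the other direction, an interval that is valid under a GP remains valid under every compatible model after each end is extended by an upper bound on $w_n$. The following bound has an explicit constant.

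**Proposition 2 (Computable Bound).** *If $F$ is Gaussian and $\tau>0$, then $w_n\le3(\sqrt n\,r_n/\tau)^{1-1/n}$.*

In practice, $r_n$ can be replaced by the conditional standard deviation of $\Delta$ given any chosen $n$ points per arm.

## 4 Numerical Illustration

Settings 1 and 4 of Hsiao and Parast (2026) have $\sigma_g^2=1$, $\theta_g=5$, and normal surrogates with unit variance in the new study. We read their $\theta_g$ as the lengthscale in (1). Then $\kappa=0.2$, $B\approx0.0192$ and $\tau\approx1.387$. Up to polynomial factors, each additional patient per arm shrinks the identified set by a factor of about 52.

For $n=10$, inequality (B.4) gives $r_{10}<1.4\times10^{-16}$. Theorem 2 and Proposition 2 then give
$$0<w_{10}<10^{-13}.$$
Thus, if the GP model is exactly right about studies of ten patients per arm, its untestable part has no practical effect in these settings. For an exponential kernel and a bounded scalar surrogate as in Theorem 4, the width decays only as $n^{-3/2}$.

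## 5 Discussion

The GP assumption has a testable part, the $n$-point marginals, and an untestable remainder. We have shown that the remainder affects the resilience probability, and we have found the size of that effect for two standard kernel families. Theorem 1 also applies when the testable part fails. In that case the Gaussian formula for $p$ may be wrong, but the data still determine the law of the treatment effect to within $C\delta_n$. Since $\delta_n$ does not involve $K$, this guarantee improves with larger studies and not with more of them.

Our results have limitations. They concern identification, and we give no rate of estimation in $K$. Recovering the $n$-point marginals without a model involves Gaussian deconvolution, for which logarithmic rates are typical (Carroll and Hall, 1988). A small $w_n$ therefore does not mean that a few dozen studies can confirm the model. The RBF bounds in the two explicit cases leave a polynomial gap. We have also kept additive normal errors and independence between the surrogates and the random functions. Allowing the last two to vary together is a natural next problem.

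## Appendix A

In this appendix, $c$ and $C$ are universal positive constants.

*Proof of Proposition 1.* Sufficiency is immediate. For necessity, condition on the surrogates. Two outcomes in arm $g$ of one study, at surrogate values $s$ and $t$, have covariance $\Sigma_g(s,t)$. The data thus determine $\Sigma_g$ almost everywhere, and hence on $\mathcal S_g^2$ by continuity. Subtracting $\Sigma_g(s,s)$ from the conditional variance of an outcome gives $v_g^2$.

Now divide the conditional characteristic function of the $2n$ outcomes by that of the errors. This gives the law of the function values at almost every configuration of points. Mean-square continuity extends the conclusion to every configuration. ∎

**Lemma 1.** *Let $n\ge1$. Let $X_0,\dots,X_n$ be square integrable and conditionally i.i.d. given a random distribution $P$ with mean $\mu$ and variance $\sigma^2$. Let $X_0',\dots,X_n'$ be another such sequence, with conditional mean $\mu'$ and the same joint law. Put $\delta=(E\sigma^2)^{1/2}/n$. Then, for all real $t$,*
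$$|Ee^{it\mu}-Ee^{it\mu'}|\le Ct^2\delta^2\qquad\text{and}\qquad W_1(\mu,\mu')\le C\delta.$$

*Proof.* Both sequences have the same $\delta$, because $2E\sigma^2=E(X_1-X_0)^2$. If $n<12$ or $\delta=0$, the claims follow by comparing $\mu$ with $X_0$ and $\mu'$ with $X_0'$. Assume otherwise.

*Step 1: Construct an identified quantity.* For $|z|<1$ put $\zeta=(1-z)/(1+z)$. On the circle $z=(1-1/n)e^{i\phi}$, $|\phi|\le\pi$, write $\Theta=1+n|\phi|$. Then
$$\operatorname{Re}\zeta\ge\frac1{4n},\qquad|\zeta|\le\frac{C\Theta^2}n,\qquad|1-i\zeta u|\ge\frac{\operatorname{Re}\zeta}{|\zeta|}\ge c\Theta^{-2}\quad(u\in\mathbb R).\tag{A.1}$$
The middle bound holds because $|\zeta|\le\Theta/n$ when $|\phi|\le\pi/2$, and $|\zeta|\le2n$ always.

Let $J$ be the probability density on $[-\pi,\pi]$ proportional to $\{\sin(l\phi/2)/\sin(\phi/2)\}^{12}$, with $l=\lfloor n/6\rfloor$. It is a trigonometric polynomial of degree at most $n$, and $J\le Cn\Theta^{-12}$. Write $\langle\cdot\rangle$ for the average over the circle with density $J$, so that $\langle\Theta^{10}\rangle\le C$. Fix $a=cn$ with $c$ so small that $\langle a|\zeta|\rangle\le1/2$. Then $|\langle e^{-a\zeta}\rangle|\ge1/2$.

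For real $t$, set $u=t(x-X_0)/a$ and $v=(1+iu)/(1-iu)$, and define
$$H_t(z)=\exp\Big\{itX_0+a\int\frac{zv-1}{zv+1}\,dP(x)\Big\}.$$
Since $|v|=1$, the function $H_t$ is analytic and bounded by one in the unit disc.

The integrand equals $-1$ at $z=0$. The coefficient of $z^j$ in $H_t$ is therefore $e^{itX_0}$ times a fixed linear combination of products of at most $j$ integrals $\int v^r\,dP$. Each product is the conditional expectation, given $(P,X_0)$, of a bounded function of $X_0,\dots,X_j$. Only the coefficients with $j\le n$ contribute to $\langle H_t\rangle$. Hence $E\langle H_t\rangle$ is the same for the two sequences.

*Step 2: Compare it with $e^{it\mu}$.* We have $(zv-1)/(zv+1)=(iu-\zeta)/(1-i\zeta u)$. It follows that $H_t=e^{it\mu}e^{-a\zeta+tq(t)}$, where
$$q(t)=-i\zeta^2(\mu-X_0)-\frac{\zeta(1-\zeta^2)\,t}a\int\frac{(x-X_0)^2}{1-i\zeta u}\,dP(x),$$
$$q'(t)=-\frac{\zeta(1-\zeta^2)}a\int\frac{(x-X_0)^2}{(1-i\zeta u)^2}\,dP(x).$$
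By (A.1), $|q(0)|\le D$ and $|q'|\le D^2$, where $D^2=C\Theta^{10}n^{-2}\int(x-X_0)^2dP$. Note that $E\langle D^2\rangle\le C\delta^2$.

Let $f(t)=e^{-a\zeta}(e^{tq(t)}-1)/t$. Then
$$f'(t)=q'(t)e^{-a\zeta+tq(t)}+q(t)^2\int_0^1s\,e^{-a\zeta+stq(t)}\,ds.$$
All exponents here have nonpositive real part, by convexity in $s$. The first term is thus at most $D^2$ in modulus. The second is at most $\min(|q|^2,2|q|/|t|)$, the latter bound coming from integration by parts. Since $|q|\le D+D^2|t|$, the cases $D|t|\le1$ and $D|t|>1$ both give $|f'|\le5D^2$.

Also, $f(0)$ is a nonrandom multiple of $\mu-X_0$, so it has conditional mean zero given $P$. With $\tilde f=f-f(0)$, we obtain
$$\langle e^{-a\zeta}\rangle\,Ee^{it\mu}=E\langle H_t\rangle-t\,E\big[e^{it\mu}\langle\tilde f(t)\rangle\big],\qquad|\tilde f(t)|\le5D^2|t|.\tag{A.2}$$
Subtracting the same identity for the second sequence proves the first claim.

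*Step 3: Pass to $W_1$.* Let $T$ be an independent variable with $E|T|<\infty$ whose characteristic function $\chi$ vanishes outside $[-1,1]$. Adding $\delta T$ to $\mu$ and $\mu'$ changes their $W_1$ distance by at most $C\delta$.

Consider the difference of the two smoothed distribution functions. By (A.2), its Fourier transform is a constant of modulus at most two times the difference of two terms of the form $E[e^{it\mu}\langle h(t)\rangle]$, where $h(t)=\tilde f(t)\chi(\delta t)$. Since $h$ is supported in $[-1/\delta,1/\delta]$, the Cauchy–Schwarz inequality and Plancherel's theorem bound the $L^1$ norm of its inverse transform by
$$C(\|h\|_\infty+\|h'\|_\infty/\delta)\le CD^2/\delta.$$
The factor $e^{it\mu}$ only translates the inverse transform. Averaging gives the bound $C\delta$. ∎

*Proof of Theorem 1.*

*Step 1: Reconstruct the functions.* We use the main theorem of Dolbeault and Cohen (2022), which provides universal constants $C_1,C_2$ with the following property. For any $l$-dimensional subspace $V\subset L^2(\nu)$, there is a random set of at most $C_1l$ points and a weighted least squares fit $\tilde u\in V$, linear in the values of $u$ at those points, such that
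$$E\|u-\tilde u\|^2\le C_2\operatorname{dist}(u,V)^2\quad\text{for every }u\in L^2(\nu).$$

Set $c_0=1/(4C_1)$. Apply this result to $F_g-m_g$, with $V$ spanned by the first $\lfloor c_0n\rfloor$ eigenfunctions of $\Sigma_g$. If $V=\{0\}$, no points are needed. By Fubini's theorem we can fix the points and weights. This gives affine reconstructions $\hat F_g$, each using at most $n/4$ points, with
$$\sum_gE\|F_g-\hat F_g\|^2_{L^2(\nu_g)}\le Cn^2\delta_n^2.$$

*Step 2: Prove (a) and (b).* Draw independent $U_{ig}\sim\nu_g$. For $0\le i\le\lfloor n/2\rfloor$, put
$$X_i=\int\hat F_1\,d\nu_1-\int\hat F_0\,d\nu_0+(F_1-\hat F_1)(U_{i1})-(F_0-\hat F_0)(U_{i0}).$$
Given $F$, these variables are i.i.d. with mean $\Delta$. Their expected conditional variance is at most $Cn^2\delta_n^2$. Together they use at most $n/4+n/2+1\le n$ points per arm, so their joint law is the same for any compatible $F'$.

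Lemma 1 now gives (a), as well as $|Ee^{it\Delta}-Ee^{it\Delta'}|\le Ct^2\delta_n^2$. Esseen's smoothing inequality yields $|p-p'|\le C(L^2\delta_n^2+b/L)$ for every $L>0$. Optimizing over $L$ proves (b).

*Step 3: Reduce (c) to a moment problem.* Averaging $\lfloor n/4\rfloor$ of the $X_i$ and then fixing the $U_{ig}$ gives an affine predictor of $\Delta$. It uses at most $n/2$ points per arm and has root mean squared error at most $C\sqrt n\,\delta_n$.

Let $Q$ be the conditional mean of $\Delta$ given those values. Then $\Delta=Q+rR$, where $r\le C\sqrt n\,\delta_n$ and $R$ is standard normal and independent of the values. If $r=0$, equality of second moments gives $\Delta'=Q'$ almost surely, and so $p'=p$. Assume $r>0$.

Put $l=\lfloor n/4\rfloor$. For $j\le2l$, consider the expectation of $(R')^j$ times a bounded function of the chosen values. By Fubini's theorem, it is an integral of expectations that each involve at most $n$ points per arm. Thus, conditionally on the chosen values, $R'$ has standard normal moments up to order $2l$.

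The Chebyshev–Markov–Stieltjes inequality (Akhiezer, 1965, Section 2.5) states that such a distribution function differs from the normal one at $x$ by at most
$$\Lambda(x)=\Big(\sum_{j=0}^lP_j(x)^2\Big)^{-1}=\min_{\deg q\le l,\ q(x)=1}Eq(R)^2,$$
where the $P_j$ are the orthonormal Hermite polynomials. Therefore $|p-p'|\le E\Lambda(-Q/r)$.

*Step 4: Bound $\Lambda$.* Let $N=l+1$ and $y=P_Ne^{-x^2/4}$, so that $y''=-(N+\frac12-x^2/4)y$. The Christoffel–Darboux formula gives
$$A(x):=e^{-x^2/2}/\Lambda(x)=(y')^2+(N-x^2/4)y^2,\qquad A'=-yy'-xy^2/2.$$
For $x^2\le N$ this implies $|A'|\le2A/\sqrt N$. Moreover, $A(0)=\sum_{2j<N}\binom{2j}j4^{-j}\ge c\sqrt N$. Hence $\Lambda(x)\le CN^{-1/2}e^{-x^2/2}$ for $x^2\le N$.

For $x^2>N$, the choice $q(R)=(R/x)^j$ with $j=\lfloor N/2\rfloor$ gives $\Lambda(x)\le(j/x^2)^j$. Both $\sup\Lambda$ and $\int\Lambda$ are therefore at most $C/\sqrt n$.

If $r\le\tau/2$, the density of $Q$ is at most $C/\tau$, and we use the bound on $\int\Lambda$. Otherwise we use the bound on $\sup\Lambda$. In both cases $|p-p'|\le Cr/(\tau\sqrt n)\le C\delta_n/\tau$. ∎

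*Proof of Proposition 2.* Let $Q$ be the conditional mean of $\Delta$ given $n$ values per arm, and let $r$ be the residual standard deviation. Put $x=\sqrt n\,r/\tau$. We may assume $0<x\le1$, so the density of $Q$ is at most $1/(2\tau)$.

Let $q$ be the largest even integer not exceeding $n$. For compatible $F'$, the variable $Q'$ has the law of $Q$. Also $E(\Delta'-Q')^q=E(\Delta-Q)^q\le(\tau x)^q$, since this moment is an integral of moments of at most $q$ function values. Hence, for every $t>0$,
$$|p'-P(Q<0)|\le t/(2\tau)+(\tau x/t)^q.$$
Taking $t=\tau x^{q/(q+1)}$ bounds the right side by $\frac32x^{1-1/n}$. Double this bound and take the infimum over the points. ∎

## Appendix B

Assumption 3 holds throughout this appendix. Write $\bar\Delta_g=\Delta_g-E\Delta_g$, $\bar\Delta=\bar\Delta_1-\bar\Delta_0$ and $\tau_g^2=\operatorname{Var}(\Delta_g)$.

Let $Z_g$ be a bounded complex variable depending on $F_g$ and possibly on auxiliary randomness, all independent of the other arm. We call $Z_g$ *invisible* if
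$$E\{Z_g\mid F_g(s_1),\dots,F_g(s_n)\}=0\quad\text{for all }s_1,\dots,s_n.$$

**Lemma 2.** *Suppose $\tau_0,\tau_1>0$ and $\omega=\omega_n\to\infty$. Suppose one arm has, for all large $n$, an invisible $Z_g$ with $|Z_g|\le C_0$ and*
$$E[Z_g;\bar\Delta_g\in dx]=e^{-i\omega x}A_g(x)\,dx+\mathrm{rem}(dx).\tag{B.1}$$
*Here the remainder has total variation $o(1/\omega)$, and $A_g$ converges to the density of $\bar\Delta_g$ in the Schwartz topology. Then, for all large $n$, some compatible $F'$ has $|p'-p|\ge c/\omega$ and $W_1(\Delta,\Delta')\ge c/\omega$. If both arms satisfy the hypothesis, the bound on $|p'-p|$ can be attained with independent arms.*

*Proof.* In the other arm $h$, put $Z_h=e^{-i\omega\bar\Delta_h}$, which also satisfies (B.1). Let $Z=Z_1\overline{Z_0}$. Reweight the reference law by $1+\operatorname{Re}(\eta Z)$, where $|\eta|=1/(2C_0)$. Invisibility and independence of the arms show that the result is a compatible probability law.

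Up to total variation $o(1/\omega)$, the measure $E[Z;\bar\Delta\in dx]$ equals $e^{-i\omega x}A(x)\,dx$, where $A$ converges to the density of $\bar\Delta$ in the Schwartz topology. Two integrations by parts give
$$|E[Z;\Delta<0]|=\{f_\Delta(0)+o(1)\}/\omega,$$
where $f_\Delta$ is the normal density of $\Delta$. A suitable argument for $\eta$ now gives $|p'-p|\ge c/\omega$. The reweighting also changes $Ee^{i\omega\bar\Delta}$ by $\eta/2+o(1)$. Since $e^{i\omega x}$ is $\omega$-Lipschitz, the Wasserstein bound follows.

If both $Z_g$ are invisible, use the weight $\{1+\operatorname{Re}(\eta Z_1)\}\{1+\operatorname{Re}(|\eta|Z_0)\}$. Its expansion contains the term $\frac12|\eta|\operatorname{Re}(\eta Z)$, which we have just treated. Up to remainders, each other nonconstant term contributes the real part of an integral
$$\iint e^{-i\omega(j_1x_1+j_0x_0)}\tilde A(x_1,x_0)\,1\{x_1-x_0<-E\Delta\}\,dx_1dx_0,$$
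with $j_1+j_0\ne0$ and $\tilde A$ bounded in the Schwartz topology. Integration by parts in the direction $(1,1)$ produces no boundary terms, so these contributions are $O(\omega^{-2})$. ∎

For the next lemma, fix an arm and let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Sigma_g$.

**Lemma 3.** *Let $f_1,\dots,f_{n+1}$ be real and orthonormal in $L^2(\nu_g)$, with all products $f_if_j$ in $\mathcal H$. For $x\in\mathcal H$, define the matrix $M(x)=[\langle x,f_if_j\rangle_{\mathcal H}]$. Let $\beta$ be the largest trace norm of $M(x)$ over $\|x\|\le1$. Put $N=(n+2)^2$ and $\rho=1-1/N$. For every $\omega\ge\beta\sqrt N$, there is an invisible $Z_g$, bounded by a universal constant, with*
$$E[Z_ge^{iu\bar\Delta_g}]=(u/\omega)^{n+1}\exp\{-\rho\tau_g^2(u-\omega)^2/2\}.\tag{B.2}$$

*Proof.*

*Step 1: Define $Z_g$.* Let $x_\nu=\int\Sigma_g(\cdot,s)\,d\nu_g(s)$. Then $\|x_\nu\|=\tau_g$ and $M(x_\nu)=I$. Let $\mathcal V$ be the span of $x_\nu$ and the products $f_if_j$. Its dimension is at most $N$.

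Write $F_g-m_g=\xi+F^\perp$, where $\xi$ is a standard Gaussian element of $\mathcal V$ and $F^\perp$ is an independent Gaussian process. Since $x_\nu\in\mathcal V$, we have $\bar\Delta_g=\langle x_\nu,\xi\rangle$. Define $Z_g$ as the function of $\xi$ for which
$$E[Z_ge^{i\langle x,\xi\rangle}]=\det\{M(x)/\omega\}\exp\{-\rho\|x-\omega x_\nu\|^2/2\},\qquad x\in\mathcal V.\tag{B.3}$$
Taking $x=ux_\nu$ gives (B.2).

*Step 2: Show that it is bounded.* Let $\xi^*$ be an independent copy of $\xi$, and extend $M$ complex linearly. Fourier inversion gives
$$Z_g=\rho^{-\dim\mathcal V/2}\,e^{-i\omega\bar\Delta_g}\,e^{-(1/\rho-1)\|\xi\|^2/2}\,E_{\xi^*}\det\Big\{I+\frac1\omega M\Big(\frac{\xi^*}{\sqrt\rho}-\frac{i\xi}\rho\Big)\Big\}.$$
For any matrix $A$, $|\det(I+A)|$ is at most the exponential of the trace norm of $A$. Since $\beta/\omega\le N^{-1/2}$,
$$|Z_g|\le C\exp\Big(-\frac{\|\xi\|^2}{2N}+\frac{2\|\xi\|}{\sqrt N}\Big)\,E\exp\Big(\frac{2\|\xi^*\|}{\sqrt N}\Big)\le C_0$$
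for a universal constant $C_0$.

*Step 3: Show that it is invisible.* Let $x$ be the projection of $\sum_{j=1}^nt_j\Sigma_g(\cdot,s_j)$ onto $\mathcal V$. With $f=(f_1,\dots,f_{n+1})^\top$,
$$M(x)=\sum_{j=1}^nt_jf(s_j)f(s_j)^\top.$$
This matrix has order $n+1$ and rank at most $n$, so (B.3) vanishes at $x$. Independence of $F^\perp$ gives $E[Z_g\exp\{i\sum_jt_jF_g(s_j)\}]=0$ for all $t_1,\dots,t_n$. Uniqueness of Fourier transforms completes the proof. ∎

*Proof of Theorem 2.* If each $\nu_g$ has at most $n$ support points, then $\Delta$ is a function of $n$ values per arm, and $w_n=0$.

Otherwise suppose, by symmetry, that $\nu_1$ has at least $n+1$ support points. Choose a real Schwartz function that is nonzero at $n+1$ of them and whose Fourier transform is supported in a small ball about the origin. Multiply it by interpolation polynomials that each vanish at all but one of these points, and orthonormalize in $L^2(\nu_1)$. The pairwise products of the resulting functions are Schwartz functions whose Fourier transforms are supported where the spectral density is bounded below. They therefore lie in $\mathcal H$, and Lemma 3 applies.

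By (B.2) and Fourier inversion,
$$\omega^{n+1}E[Z_1;\Delta<0]=\frac i{2\pi}\int u^ne^{iuE\Delta-\tau_0^2u^2/2}\,e^{-\rho\tau_1^2(u-\omega)^2/2}\,du.$$
The right side is the convolution of a nonzero function with a Gaussian. It is therefore analytic in $\omega$ and not identically zero. Choose $\omega\ge\beta\sqrt N$ at which it is nonzero. For a suitable $\eta$ with $|\eta|=1/(2C_0)$, the weight $1+\operatorname{Re}(\eta Z_1)$ gives a compatible pair with independent arms and $p'\ne p$. ∎

*Proof of Theorem 3.*

*Step 1: Lower bound.* Fix an arm with $\gamma_{g,n+1}>0$. Let $f_1,\dots,f_{n+1}$ be the leading orthonormal eigenfunctions of $\sqrt{\Sigma_g}$, with eigenvalues $\gamma_{gj}$. The functions $\sqrt{\gamma_{gj}}f_j$ are orthonormal in the RKHS of $\sqrt{\Sigma_g}$.

By the product theorem of Aronszajn (1950), restriction to the diagonal is a contraction from the tensor square of that space into $\mathcal H$. Hence
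$$\Big\|\sum_{i,j}a_{ij}f_if_j\Big\|_{\mathcal H}\le\gamma_{g,n+1}^{-1}\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2}.$$
By duality, $M(x)$ has Frobenius norm at most $\|x\|/\gamma_{g,n+1}$. Thus $\beta\le\sqrt{n+1}/\gamma_{g,n+1}$, and Lemma 3 applies whenever $\omega\ge(n+2)^{3/2}/\gamma_{g,n+1}$.

By (B.2), condition (B.1) holds with no remainder, and $A_g$ has Fourier transform $(1+u/\omega)^{n+1}e^{-\rho\tau_g^2u^2/2}$. Since $n/\omega\to0$ and $\rho\to1$, this converges to $e^{-\tau_g^2u^2/2}$ in the Schwartz topology. Lemma 2 gives the lower bound.

For the upper bound, Proposition 2 shows that it suffices to find in each arm an $n$-point rule with error at most $C\sqrt n\,\gamma_{g,n+1}$. We fix an arm, drop its subscript, subtract the mean function, and rescale so that $\sigma=\theta=1$. If $\nu$ has at most $n$ support points, there is an exact rule, so we exclude that case. We use standard facts about orthogonal polynomials and Gauss rules from Szegő (1975).

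*Step 2: Upper bound for a normal surrogate.* Translate so that $\nu=N(0,\kappa^2)$. Put $a=1/(4\kappa^2)$ and $b=\sqrt{a^2+a/2}$, so that $B=1/(1+4a+4b)$. The eigenvalues of $\sqrt\Sigma$ are $(1-B)B^j$ for $j\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1).

Let $\psi_j(x)=(2^jj!)^{-1/2}e^{-x^2/2}H_j(x)$ be the Hermite functions, which satisfy $|\psi_j|\le1$ (Indritz, 1961). Mehler's formula gives
$$\Sigma(s,t)=\sqrt{1-B^2}\sum_{j\ge0}B^j\chi_j(s)\chi_j(t),\qquad\chi_j(s)=e^{2as^2}\psi_j(2\sqrt b\,s).$$
Let $(x_i,W_i)$ be the nodes and weights of the $n$-point Gauss rule for $e^{-x^2}dx$. Set $s_i=x_i/\sqrt{2b}$ and
$$Qf=\sqrt{\frac a{\pi b}}\sum_{i=1}^nW_ie^{2(b-a)s_i^2}f(s_i).$$
Then $Q\chi_j=\int\chi_j\,d\nu$ for $j<2n$. For every $j$ we have $|\int\chi_j\,d\nu|\le1$, because $|\int\psi_j|=\sqrt{2\pi}\,|\psi_j(0)|$.

A Gauss rule underestimates the integral of a function with nonnegative $2n$th derivative. Apply this to $\exp\{2nx^2/(2n+1)\}$ and use $x_i^2\le2n+1$. The result is $\sum_iW_ie^{x_i^2}\le e\sqrt{\pi(2n+1)}$, and hence $|Q\chi_j|\le e\sqrt{2n+1}$. Summing over $j\ge2n$ yields
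$$\Big\{E\Big(\int F\,d\nu-QF\Big)^2\Big\}^{1/2}\le\frac{(1+e\sqrt{2n+1})\,B^n}{\sqrt{1-B}}.\tag{B.4}$$
This is the required bound. Since $B$ increases with $\kappa$, part (a) follows.

*Step 3: Upper bound for a bounded surrogate.* Let the convex hull of the support of $\nu$ have length $\ell$. For $t$ in this hull, consider the monic orthogonal polynomials $\pi_j$ of $d\tilde\nu=e^{-(s-t)^2/2}d\nu$. The average of the zeros of $\pi_n$ lies in the hull and depends continuously on $t$, so it equals $t$ for some $t$. Translate this point to the origin. The zeros of $\pi_n$ now sum to zero and lie in $[-\ell,\ell]$. Put $h_j=\int\pi_j^2\,d\tilde\nu$.

We have $F(s)=e^{-s^2/2}G(s)$, where $G(z)=\sum_j\xi_jz^j/\sqrt{j!}$ with independent standard normal $\xi_j$. In particular, $E|G(z)|^2=e^{|z|^2}$. By Hermite's remainder formula, the error of the $n$-point Gauss rule for $\int G\,d\tilde\nu$ is
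$$\int\pi_n(s)^2\,\frac1{2\pi i}\oint_{|z|=\sqrt{2n}}\frac{G(z)\,dz}{\pi_n(z)^2(z-s)}\,d\tilde\nu(s).$$
Assume $\sqrt{2n}\ge2\ell$. Since the zeros sum to zero and $|\log(1-x)+x|\le|x|^2$ for $|x|\le1/2$, we have $|\pi_n(z)|^2\ge e^{-\ell^2}(2n)^n$ on the contour. The root mean squared error is therefore at most
$$2e^{\ell^2}h_n\Big(\frac e{2n}\Big)^n\le\frac{C\sqrt n\,h_n}{2^nn!}.\tag{B.5}$$

It remains to compare this with $\gamma_{n+1}$. Let $q$ have degree at most $n$, with $\int q^2d\tilde\nu=1$. Then $|q(z)|^2\le\sum_{j\le n}|\pi_j(z)|^2/h_j$. We use three bounds:

- $h_{j+1}\le\ell^2h_j$, by the minimality of $h_{j+1}$;
- $|\pi_j(z)/\pi_{j+1}(z)|\le1/(2\ell)$ for $|z|\ge3\ell$, by the interlacing of zeros;
- $|\pi_n(z)|^2\le(|z|^2+\ell^2)^n$, by the arithmetic–geometric mean inequality and the centering of the zeros.

Together with the maximum principle on $|z|\le3\ell$, these give $|q(z)|^2\le\frac43(|z|^2+10\ell^2)^n/h_n$ for all complex $z$. The squared norm of $e^{-s^2/4}q(s)$ in the RKHS of $\sqrt\Sigma$ is thus
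$$\frac1{2\pi}\int_{\mathbb C}|q(z)|^2e^{-|z|^2/2}\,d^2z\le\frac43e^{5\ell^2}\,\frac{2^nn!}{h_n}.$$
These functions form the $L^2(\nu)$ unit sphere of a space of dimension $n+1$. The max–min principle gives
$$\gamma_{n+1}\ge c\,h_n/(2^nn!).\tag{B.6}$$
Inequalities (B.5) and (B.6) give the required bound.

Finally, under the conditions of (b), comparison with the monic Legendre and Chebyshev polynomials shows that $h_n$ lies between constant multiples of $(\ell/4)^{2n}$. Step 1 and (B.6) give the lower bound in (b). Proposition 2, (B.5) and $(n!)^{1/n}\le n$ give the upper bound. ∎

*Proof of Theorem 4.*

*Step 1: Upper bound.* Cover the support of $\nu_g$ with $O(h^{-d})$ cubes of side $h\le1$, and fix an integer $r>\alpha$. In the spectral representation of $F_g-m_g$, discard the frequencies $|u|>1/h$. On each cube, replace what remains by its Taylor polynomial of degree $r-1$. The mean squared error is at most
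$$C\int\min(1,|hu|^{2r})(1+|u|^2)^{-\alpha-d/2}\,du\le Ch^{2\alpha}.$$
The approximation lies in a fixed space of dimension $O(h^{-d})$. Optimality of the Karhunen–Loève expansion gives $\sum_{j>l}\lambda_{gj}\le Cl^{-2\alpha/d}$. Hence $\delta_n\le Cn^{-1-\alpha/d}$, and Theorem 1(c) gives the upper bound.

*Step 2: Extract independent local components.* In the cube where the density of $\nu_g$ is bounded below, place $6n$ translates $\phi_j$ of a smooth nonnegative bump, with disjoint supports and width $h$ of order $n^{-1/d}$. Then $\int\phi_j\,d\nu_g\ge ch^d$.

For each integer $r\ge0$, the squared Sobolev $H^r$ norm of $\sum_ja_j\phi_j$ is at most $C_rh^{d-2r}\sum_ja_j^2$. The norm of $\mathcal H$ is equivalent to that of $H^{\alpha+d/2}$, so interpolation gives
$$\Big\|\sum_ja_j\phi_j\Big\|_{\mathcal H}^2\le Ch^{-2\alpha}\sum_ja_j^2.$$
Take $\omega=C'n^{1+\alpha/d}$ with $C'$ large, and rescale the bumps to functions $\tilde\phi_j$ with $\int\tilde\phi_j\,d\nu_g=2\pi/\omega$. Then $\|\sum_ja_j\tilde\phi_j\|_{\mathcal H}^2\le\sum_ja_j^2$. By duality, the kernel $\Sigma_g(s,t)-\sum_j\tilde\phi_j(s)\tilde\phi_j(t)$ is positive semidefinite. We may therefore write
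$$F_g=F_g^\circ+\sum_{j=1}^{6n}\xi_j\tilde\phi_j,\qquad\omega\Delta_g=\omega\int F_g^\circ\,d\nu_g+2\pi\sum_{j=1}^{6n}\xi_j,$$
where the $\xi_j$ are independent standard normal variables, independent of the Gaussian process $F_g^\circ$.

*Step 3: Construct an invisible variable.* The standard normal density exceeds $1/3$ on $[-1/2,1/2]$. We can thus generate each $\xi_j$ by declaring it *active* with probability $1/3$, drawing it uniformly from this interval if it is active, and drawing it from the remaining density otherwise. Put
$$Z_g=e^{-i\omega\bar\Delta_g}\,1\{\text{more than }n\text{ indices are active}\}.$$

Any $n$ values of $F_g$ involve at most $n$ of the $\xi_j$. Condition on $F_g^\circ$, on those $\xi_j$, and on the active set. If the indicator equals one, some active $\xi_j$ remains independent and uniform, and $Ee^{-2\pi i\xi_j}=0$. Hence $Z_g$ is invisible.

By Hoeffding's inequality, the indicator vanishes with probability at most $e^{-n/3}=o(1/\omega)$. Thus (B.1) holds in both arms, with $A_g$ equal to the density of $\bar\Delta_g$. Lemma 2 gives lower bounds of order $n^{-1-\alpha/d}$ for both $w_n$ and the Wasserstein distance. By Step 1, these match Theorem 1(c) and (a). ∎
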